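# Survivable Wireless Networks of High Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Panigrahi's activation model, each of $n$ nodes pays for a value from a given finite domain, and a monotone function of the values at two nodes decides whether the undirected edge between them is active. Panigrahi gave $O(\log n)$-approximation algorithms for activating a $k$-vertex-connected or $k$-edge-connected spanning graph when $k\le 2$. The best published ratio for general $k$ and general activation functions is $O(k\log n)$. We give randomized polynomial-time algorithms with the following guarantees.

1. For all $0\le j<k$, vertex connectivity $k-j$ is achieved at $O\big(\frac{k+\log n}{j+1}\big)$ times the optimal cost of vertex connectivity $k$. In particular, when $k\ge\log n$, connectivity $(1-\epsilon)k$ costs only $O(1/\epsilon)$ times the optimum. When $k=O(\log n)$, the tradeoff is tight up to constants for every $j$.
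2. With no loss in connectivity, both the vertex and the edge version have ratio $O(k+\log n)$. The tight logarithmic ratio therefore extends from $k\le2$ to all $k=O(\log n)$.
3. In installation cost optimization, $k$-edge connectivity has ratio $O(\log n)$ for every $k$. Panigrahi's algorithm has ratio $O(\log n\log k)$ and guarantees only half of the connectivity.

## 1 Introduction

A link in a wireless network is paid for at its endpoints, and one investment at a node may serve many links. Panigrahi [21] captured this with *activation networks*. The input is a set $V$ of $n$ vertices, a domain $D$ of nonnegative numbers, and a function $f_{uv}:D\times D\to\{0,1\}$ for each pair of vertices, with $f_{uv}(a,b)=f_{vu}(b,a)$. A solution chooses a value $x_v\in D$ at every vertex and costs $\sum_v x_v$. Its *activated graph* is the simple graph on $V$ formed by the pairs $uv$ with $f_{uv}(x_u,x_v)=1$.

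We study two problems from [21], for a given $1\le k<n$.

- **Minimum Vertex-connected Activation Network (MVAN).** The activated graph must be $k$-vertex-connected.
- **Minimum Edge-connected Activation Network (MEAN).** The activated graph must be $k$-edge-connected.

The application behind the model is **installation cost optimization**. There $x_v\ge0$ is the height of a tower, and $uv$ is active when $\alpha_{u,uv}x_u+\alpha_{v,uv}x_v\ge\tau_{uv}$, for given nonnegative coefficients and thresholds $\tau_{uv}\in[0,\infty]$.

**Assumptions.** As in [21], the activation functions are monotone, $D$ is finite, and the running time may be polynomial in $|D|$. Tower heights can be restricted to a finite domain at the loss of a factor of two (see Lemma 3.6). Subtracting $\min D$ from all values lets us assume that $0\in D$. We assume that the instance is feasible, and OPT always denotes the optimal cost for connectivity $k$. Our algorithms run in expected polynomial time, and their output always meets the stated guarantees.

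### 1.1 Our Results

The main result is a tradeoff between cost and vertex connectivity.

**Theorem 1.1.** *Given an MVAN instance and an integer $0\le j<k$, a randomized algorithm finds a solution whose activated graph is $(k-j)$-vertex-connected and whose cost is*
$$O\!\left(\frac{k+\log n}{j+1}\right)\mathrm{OPT}.$$

Three cases are of particular interest.

- Taking $j=0$ gives an $O(k+\log n)$-approximation for MVAN.
- For every $k$, connectivity at least $(1-1/\log n)k$ costs $O(\log n)\,\mathrm{OPT}$.
- For $k\ge\log n$ and $0<\epsilon<1$, connectivity at least $(1-\epsilon)k$ costs $O(1/\epsilon)\,\mathrm{OPT}$.

Panigrahi [21] obtained ratio $O(\log n)$ for $k\le2$, and Nutov [19] stated ratio $O(k\log n)$ for all $k$. Fukunaga [8] reports an error in the treatment of element and vertex connectivity in [19]; we do not use those results. Nutov [20] later gave ratio $O(\log n)+\rho_0(\theta+1)$. Here $\rho_0$ is the ratio for the problem with ordinary edge costs, which was recently shown to be constant [1], and $\theta$ is the largest ratio between the values that an edge requires at its two ends. That bound is better than ours for exact connectivity when $\theta$ is small and $k$ is large. In general $\theta$ is unbounded, already for installation costs.

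**Theorem 1.2.** *MEAN has a randomized $O(k+\log n)$-approximation algorithm. In installation cost optimization, it has a randomized $O(\log n)$-approximation algorithm for every $k$.*

The previous ratio for MEAN was $O(k\log n)$ [19, 8]. For installation costs, [21] obtained edge connectivity $\lceil k/2\rceil$ at cost $O(\log n\log k)\,\mathrm{OPT}$. Theorem 1.2 removes both the loss in connectivity and the factor $\log k$.

We also show that for $k\le\sqrt n$ it is NP-hard to obtain connectivity $k-j$ at cost $o\big(\frac{\log n}{j+1}\big)\mathrm{OPT}$, even for installation costs. So Theorems 1.1 and 1.2 are tight when $k=O(\log n)$, and the installation cost bound is tight for all $k\le \sqrt n$. We do not prove a lower bound matching the term linear in $k$.

### 1.2 Our Techniques

**The MVAN problem.** We first make all degrees large. By a theorem of Mader [15], what remains to be added is then a forest. This reduction was used for power optimization in [9] and for activation networks in [20]. A forest splits into stars, as in [21], so we solve a linear program over stars and sample from its solution.

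The difficulty is to prove that the sample is highly connected. A union bound over vertex cuts has about $n^k$ terms and leads to ratio $k\log n$. We replace it by the following theorem.

**Definition 1.1.** A *star* consists of a center, a nonempty set of leaves, and an edge from the center to each leaf. A *separation* of a graph $F$ on $V$ is a partition $(A,\Gamma,B)$ of $V$ with $A,B\neq\emptyset$ and no edge of $F$ between $A$ and $B$. A star *crosses* the separation if it has an edge between $A$ and $B$.

**Theorem 1.3.** *Let $F$ be a graph on $n>k$ vertices, and consider a finite family of stars $h$ on the same vertices, with rates $\lambda_h\ge0$. Suppose that every separation of $F$ satisfies*
$$|\Gamma|+\sum_{h\text{ crosses }(A,\Gamma,B)}\lambda_h\ \ge\ k. \tag{1}$$
*For $t\ge2$, add each star $h$ to $F$ independently with probability $1-e^{-\lambda_ht}$. Then, for every integer $0\le j<k$, the resulting graph fails to be $(k-j)$-vertex-connected with probability at most $n^2e^{6k-(j+1)t}$.*

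To prove it, we also delete each vertex with probability $e^{-t}$, and we show that the expected number of pairs of components decays at a rate close to $k$ as $t$ grows.

Following pairs of components in continuous time comes from network reliability [14], most directly from the hypergraph bound of Cen, Li and Panigrahi [4]. Censor-Hillel, Ghaffari and Kuhn [6] merged components along short paths of unsampled vertices. Uniform independent edge sampling preserves vertex connectivity up to a constant factor once the expected connectivity is $\Omega(\log n)$ [5]. A recent preprint [2] brings this factor close to one, also using auxiliary vertex sampling. Theorem 1.3 allows arbitrary rates, a fixed graph $F$, and edges that arrive together as stars, and we need all three.

Long, Mahabadi and Tarnawski [13] obtained ratio $O(k+\log n)$ for a different problem, that of raising the vertex connectivity of given pairs by one under edge costs. Their rounding counts minimum vertex cuts, whereas we must handle cuts of all sizes below $k$ at once.

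**The MEAN problem.** We account separately for the cost at the centers of stars and the cost at their leaves. We lose $O(\log n)$ on the first and only a constant on the second. A greedy algorithm in the style of Wolsey [24] buys about $k/2$ disjoint spanning trees, after which only polynomially many cuts are deficient. We cover these using knapsack-cover inequalities [3], sampling, and Jain's rounding [10]. Knapsack-cover inequalities were combined with the enumeration of near-minimum cuts in [7].

### 1.3 Roadmap

Section 2 gives the lower bound. Sections 3.1 and 3.2 derive Theorem 1.1 from Theorem 1.3, which is proved in Section 3.3. Section 3.4 proves Theorem 1.2.

## 2 Hardness of Approximation

We reduce from set cover. If an instance has $N$ sets and elements in total, it is NP-hard to approximate within $c_0\log N$ for some constant $c_0>0$ [22].

**Theorem 2.1.** *There is a constant $c>0$ with the following property. Let $0\le j<k\le\sqrt n$ be polynomial-time computable functions of $n$. For both MVAN and MEAN with installation costs, it is NP-hard to find a solution of connectivity $k-j$ and cost at most $\frac{c\log n}{j+1}\mathrm{OPT}$.*

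*Proof.* Put $n=(N+2)^2$. Create one vertex for each element and $j+1$ copies of each set. The remaining vertices form a set $Q$ with $|Q|\ge k+1$. The following edges are free, that is, they have threshold zero:

- all edges inside $Q$;
- all edges between $Q$ and the copies;
- $k-j-1$ edges from each element to $Q$.

An element $u$ and a copy $v$ of a set containing it are joined when $x_u+x_v\ge1$. No other pair can be activated.

Given a cover of size $s$, assign height one to all copies of its sets. Adding a vertex with at least $k$ neighbors preserves $k$-vertex connectivity. Starting from $Q$ and adding the copies and then the elements, we see that the activated graph is $k$-vertex-connected. Hence $\mathrm{OPT}\le(j+1)s$ for both problems.

Conversely, in a solution of connectivity $k-j$ every element has an active edge that is not free. One end of this edge has height at least $1/2$. For each copy of height at least $1/2$ take its set, and for each element of height at least $1/2$ take any set containing it. This is a cover of size at most twice the cost.

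A cost ratio $\rho$ thus gives ratio $2\rho(j+1)$ for set cover, and $\log n=O(\log N)$. ∎

## 3 Global Connectivity Problems

For $u\ne v$ and $a\in D$, let $b(u,a,v)$ be the least $b\in D$ with $f_{uv}(a,b)=1$, or $\infty$ if there is none. Our algorithms may request several values at one vertex. The vertex then takes the largest. By monotonicity this activates all intended edges, and it costs at most the sum of the requests.

We use Chernoff bounds in the following form. Let $Y$ be a sum of independent nonnegative random variables, each of which is constant or at most $M$. Then
$$\mathbb EY\ge\mu\ \Rightarrow\ \Pr[Y\le\mu/2]\le e^{-\mu/(8M)},\qquad \mathbb EY\le\mu\ \Rightarrow\ \Pr[Y\ge2\mu]\le e^{-\mu/(3M)}. \tag{2}$$
Constants are allowed because they can be split into small pieces.

### 3.1 Minimum Degree-constrained Activation Network

Nutov [20] gave an $O(\log n)$-approximation for meeting degree requirements exactly. We need a bound that improves with the permitted shortfall.

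**Lemma 3.1.** *Given an MVAN instance and $0\le j<k$, we can find a solution of cost $O\big(\frac{k+\log n}{j+1}\big)\mathrm{OPT}$ whose activated graph has minimum degree at least $k-j$.*

*Proof.* Write $D=\{0=a_0<\dots<a_m\}$ and $a_{m+1}=\infty$. We use variables
$$1=p_v(a_0)\ge p_v(a_1)\ge\dots\ge p_v(a_m)\ge p_v(\infty)=0,$$
where $p_v(a)$ stands for the event $x_v\ge a$. Put $c_v=\sum_{i=1}^m(a_i-a_{i-1})p_v(a_i)$. Minimize $\sum_vc_v$ subject to
$$\sum_{v\ne u}p_v\big(b(u,a_i,v)\big)\ \ge\ k\big(1-p_u(a_{i+1})\big)\qquad(u\in V,\ 0\le i\le m).$$
An optimal MVAN solution $x^*$ satisfies these constraints. Indeed, if $x_u^*>a_i$ the right side is zero, and otherwise every neighbor $v$ of $u$ has $x_v^*\ge b(u,a_i,v)$. So the LP value is at most OPT.

Put $\epsilon=\frac{j+1}{2k}$ and $\beta=2+\frac{16\ln(8n)}{j+1}$. Each vertex $v$ requests two values:

- $x'_v$, the largest $a\in D$ with $p_v(a)\ge\epsilon$;
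- $x''_v$, the largest $a\in D$ with $\beta p_v(a)\ge\theta_v$, where the $\theta_v$ are independent and uniform in $[0,1]$.

Then $x'_v\le c_v/\epsilon$ and $\mathbb Ex''_v\le\beta c_v$.

Fix $u$ and put $\pi_v=p_v(b(u,x'_u,v))$. The constraint for $a_i=x'_u$ gives $\sum_{v\ne u}\pi_v\ge k-\frac{j+1}2$. The edge $uv$ is active if $x''_v\ge b(u,x'_u,v)$. These events are independent over $v$ and have probabilities $\min(1,\beta\pi_v)$.

Suppose that $\ell$ of the events are certain. We are done with $u$ unless $g=k-j-1-\ell$ is nonnegative. In that case, the number $Y$ of the other events that occur has mean at least $\mu=\beta\big(g+\frac{j+1}2\big)\ge2g$. By (2),
$$\Pr[\deg u<k-j]\le\Pr[Y\le g]\le e^{-\beta(j+1)/16}\le\frac1{8n}.$$
By a union bound and Markov's inequality, with probability at least $5/8$ all degrees are at least $k-j$ and the cost is at most $4(1/\epsilon+\beta)$ times the LP value. We repeat until both conditions hold. ∎

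### 3.2 Minimum $k$-Vertex-connected Activation Network

Put $j_1=\lfloor j/2\rfloor$, $j_2=\lceil j/2\rceil$ and $k'=k-j_1$. The algorithm has two phases.

- In the first phase, Lemma 3.1 with shortfall $j_1$ activates a graph $F$ of minimum degree at least $k'$.
- In the second phase, we solve a linear program for making $F$ $k'$-vertex-connected, and we sample stars from its solution.

The program has a variable $z_{u,a}\in[0,1]$ for each $u\in V$ and $a\in D$. It has a variable $y_{u,a,v}\in[0,z_{u,a}]$ whenever $b(u,a,v)<\infty$. For disjoint sets $A,B$, put
$$m(A,B)=\sum_{u\in A}\sum_{a\in D}\min\Big(z_{u,a},\ \sum_{v\in B}y_{u,a,v}\Big).$$
The program is
$$\begin{aligned}\text{minimize }\ &\sum a\,z_{u,a}+\sum b(u,a,v)\,y_{u,a,v}\\ \text{subject to }\ &|\Gamma|+m(A,B)+m(B,A)\ge k'\quad\text{for every separation }(A,\Gamma,B)\text{ of }F.\end{aligned}\tag{3}$$
Each constraint stands for the linear inequalities obtained by choosing one term in every minimum.

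**Lemma 3.2.** *Program (3) has value at most $2\,\mathrm{OPT}$ and can be solved in polynomial time.*

*Proof.* Let $x^*$ be an optimal solution. Let $J$ be a minimal set of its activated edges such that $F\cup J$ is $k'$-vertex-connected. Mader's theorem [15] states that in a $k'$-vertex-connected graph, a cycle each of whose edges is necessary for $k'$-vertex connectivity contains a vertex of degree $k'$. Every vertex on a cycle of $J$ would have degree at least $k'+2$. So $J$ is a forest.

Root its trees. Set $z_{u,x_u^*}=1$ for all $u$, set $y_{u,x_u^*,v}=1$ when $v$ is a child of $u$, and set all other variables to zero. Every vertex has at most one parent, so the objective is at most $2\,\mathrm{OPT}$.

Consider a separation of $F$, and let $Z$ be the set of parent ends of the edges of $J$ between $A$ and $B$. Then $m(A,B)+m(B,A)=|Z|$. There are two cases.

- Suppose $Z\supseteq A$; the case $Z\supseteq B$ is symmetric. A vertex of $A$ has at least $k'$ neighbors in $F$, all in $A\cup\Gamma$. Hence $|\Gamma|+|Z|>k'$.
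- Otherwise $\Gamma\cup Z$ separates the nonempty sets $A\setminus Z$ and $B\setminus Z$ in $F\cup J$. Hence $|\Gamma|+|Z|\ge k'$.

This proves the bound on the value.

To find a violated constraint, build the following directed network. Each vertex $v$ gives an arc $v^-\to v^+$ of capacity one. Each edge $uv\in F$ gives arcs $u^+\to v^-$ and $v^+\to u^-$ of infinite capacity. Each pair $(u,a)$ gives two new nodes $g,g'$, arcs $u^+\to g$ and $g'\to u^-$ of capacity $z_{u,a}$, and arcs $g\to v^-$ and $v^+\to g'$ of capacity $y_{u,a,v}$.

Let $s,s'$ be distinct and nonadjacent in $F$, and consider a minimum cut from $s^+$ to $s'^-$. We may assume that $s^-$ is on the source side, and that $v^+$ is on the sink side whenever $v^-$ is. Let $A$, $\Gamma$ and $B$ consist of the vertices with two, one and zero copies on the source side. They form a separation of $F$.

For any separation, placing the nodes $g,g'$ optimally gives a cut of capacity exactly $|\Gamma|+m(A,B)+m(B,A)$. Thus $O(n^2)$ minimum cut computations give a separation oracle, and the ellipsoid method applies. ∎

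We now describe the sampling. Let $(z,y)$ be optimal for (3), and put
$$t=\frac{6k'+\ln(8n^2)}{j_2+1}\ \ge\ 2.$$
Independently for each $(u,a)$ with $z_{u,a}>0$, perform a Poisson number of trials with mean $2tz_{u,a}$. A trial makes each $v$ a leaf independently with probability $y_{u,a,v}/z_{u,a}$. It requests the value $a$ at $u$ and the value $b(u,a,v)$ at each leaf $v$, which activates a star centered at $u$.

*Proof of Theorem 1.1.* For a star $h$ centered at $u$, let
$$\lambda_h=\sum_a2z_{u,a}\Pr[\text{a trial of }(u,a)\text{ produces }h].$$
By the splitting property of Poisson variables, the stars appear independently, and $h$ appears with probability $1-e^{-\lambda_ht}$.

Fix a separation of $F$ and a pair $(u,a)$ with $u\in A$. Write $z=z_{u,a}$ and $y_v=y_{u,a,v}$. The contribution of this pair to the total rate of crossing stars is
$$2z\Big(1-\prod_{v\in B}(1-y_v/z)\Big)\ \ge\ 2(1-1/e)\min\Big(z,\sum_{v\in B}y_v\Big)\ \ge\ \min\Big(z,\sum_{v\in B}y_v\Big).$$
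The same holds with $A$ and $B$ exchanged. Hence (3) implies (1) with $k'$ in place of $k$. By Theorem 1.3, the activated graph has vertex connectivity at least $k'-j_2=k-j$ with probability at least $7/8$.

The expected sum of the requests is $2t$ times the value of (3). We repeat the sampling until the graph is $(k-j)$-vertex-connected and the sum is at most $8t$ times that value. Each attempt succeeds with probability at least $5/8$. Since the output is checked, it suffices to simulate the distributions approximately.

Both $j_1+1$ and $j_2+1$ are at least $(j+1)/2$. By Lemmas 3.1 and 3.2, each phase therefore costs $O\big(\frac{k+\log n}{j+1}\big)\mathrm{OPT}$. ∎

### 3.3 Vertex Connectivity under Star Sampling

We now prove Theorem 1.3. Call the vertices and the stars *elements*, and give every vertex the rate $\lambda_v=1$. At time $t\ge2$, each element $e$ is independently *on* with probability $1-\exp(-\lambda_et)$, and *off* otherwise. Put
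$$q=e^{-t},\qquad\delta=\sqrt q\le1/e,\qquad\rho=\frac q{1-q}.$$

A *state* $\omega$ specifies which elements are on, and $\omega+e$ is the state obtained by turning $e$ on. If $\omega'$ is obtained from $\omega$ by turning on $i$ vertices, then
$$\Pr[\omega]=\rho^i\Pr[\omega']. \tag{4}$$

Let $H(\omega)$ be the graph on all of $V$ formed by $F$ and the stars that are on. Adjacency always refers to this graph. The *components* of $\omega$ are those of the subgraph induced by the on vertices, and $r=r(\omega)$ is their number. Define
$$\phi(r)=\binom r2,\qquad\psi(r)=\frac{r-1}2,\qquad\Phi(t)=\mathbb E\,\phi(r).$$
Note that $\phi(r)=r\psi(r)$.

An off element $e$ *joins* a component $X$ if turning $e$ on connects $X$ to another component of $\omega$. The number $s(e)$ of components that $e$ joins is zero or at least two. In the second case they all merge, so $r(\omega+e)=r-s(e)+1$. For $2\le s\le r$,
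$$\phi(r)-\phi(r-s+1)=s\,\psi(r)+\tfrac12(s-2)(r-s)\ \ge\ s\,\psi(r). \tag{5}$$
Define
$$\Lambda(\omega)=\sum_{e:\,s(e)\ge2}\lambda_e\big(\phi(r)-\phi(r(\omega+e))\big),\qquad \Pi(\omega)=\psi(r)\sum_{(X,e):\ e\text{ joins }X}\lambda_e .$$
Thus $\Lambda$ is the rate at which mergers decrease $\phi$, and (5) gives $\Lambda\ge\Pi$.

**Lemma 3.3.** $\Phi'(t)\le-\mathbb E\Lambda+\delta\,\Phi(t)$.

*Proof.* Differentiating the finite product measure gives
$$\Phi'(t)=\mathbb E\sum_{e\text{ off}}\lambda_e\big(\phi(r(\omega+e))-\phi(r(\omega))\big).$$
The elements that join components contribute $-\mathbb E\Lambda$.

The only other elements that change $r$ are off vertices with no on neighbor. Turning on such a vertex gives a state $\omega'$ in which it is a singleton component, and increases $\phi$ by $r(\omega')-1$. A state $\omega'$ has at most $r(\omega')$ singleton components. By (4), these terms contribute at most $\rho\,\mathbb E[r(r-1)]=2\rho\Phi$. Finally, $2\rho=2\delta^2/(1-\delta^2)\le\delta$. ∎

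The next lemma is the main step. Condition (1) surrounds every component with elements of total rate at least $k$, but some of these elements may not join it. We charge each such element to a more probable state in which it does join the component.

**Lemma 3.4.** $k\,\Phi(t)\le(1+4\delta)\,\mathbb E\Lambda$.

*Proof.* States with $r\le1$ contribute nothing to either side, so consider a state $\omega$ with $r\ge2$.

Call an off vertex $w$ *heavy* if $\phi(r(\omega+w))\le\delta\phi(r)$, and let $W$ be the set of heavy vertices. A heavy vertex is adjacent to at least two components. Let $\Pi_0$ be the part of $\Pi$ due to elements outside $W$. Applying (5) to those elements gives
$$\Lambda\ \ge\ (1-\delta)|W|\phi(r)+\Pi_0\ \ge\ (1-\delta)\big(|W|\phi(r)+\Pi_0\big). \tag{6}$$

*Step 1: a separation around each component.* Fix a component $X$. Call an off vertex *blocked* if it has an on neighbor outside $X$. Every heavy vertex is blocked. Let $A$ consist of $X$ and all vertices reachable from $X$ by a path whose vertices outside $X$ are all off and unblocked. Let $N$ be the set of vertices outside $A$ with a neighbor in $A$. Put
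$$\Gamma=N\cup W,\qquad B=V\setminus(A\cup\Gamma).$$

No vertex of $A$ has an on neighbor outside $X$. So all vertices of $N$ are off, and they are blocked by the definition of $A$. All on vertices outside $X$ therefore lie in $B$, and $B\ne\emptyset$. There is no edge of $H(\omega)$ between $A$ and $B$. Thus $(A,\Gamma,B)$ is a separation of $F$, and every star that crosses it is off.

Let $E(X)$ consist of the crossing stars and the vertices of $N\setminus W$. By (1), $|W|+\sum_{e\in E(X)}\lambda_e\ge k$. Multiplying by $\psi(r)$ and summing over $X$ gives
$$k\phi(r)\ \le\ |W|\phi(r)+\sum_X\sum_{e\in E(X)}\psi(r)\lambda_e. \tag{7}$$

*Step 2: the charging map.* We map each triple $(\omega,X,e)$ with $e\in E(X)$ to a triple $(\omega',X',e)$ in which $e$ joins $X'$. Define a nonempty set $T\subseteq A$, and for a star also a nonempty set $T'\subseteq B$, as follows.

- If $e$ is a vertex, $T$ is the set of its neighbors in $A$.
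- If $e$ is a star with center $c\in A$, then $T=\{c\}$ and $T'$ is the set of its leaves in $B$.
- If $e$ is a star with center $c\in B$, then $T$ is the set of its leaves in $A$ and $T'=\{c\}$.

In the last two cases, the star has an edge from every vertex of $T$ to every vertex of $T'$.

Choose a shortest path $u_0,u_1,\dots,u_L$ inside $A$ from $X$ to $T$. Here $u_0\in X$, and $L=0$ if $T$ meets $X$. Turn on $u_1,\dots,u_L$. If $e$ is a star and all of $T'$ is off, also turn on one vertex $w\in T'$ and put $\sigma=1$. Otherwise put $\sigma=0$. Let $\omega'$ be the resulting state, and put $X'=X\cup\{u_1,\dots,u_L\}$. We call $(L,\sigma)$ the *type* of the triple.

Only vertices were turned on, so $H(\omega')=H(\omega)$. The vertices $u_1,\dots,u_L$ are unblocked, and $w$ has no neighbor in $A$. Hence $X'$ is a component of $\omega'$.

The element $e$ joins $X'$ in $\omega'$. If $e$ is a vertex, it is blocked and adjacent to $u_L$. If $e$ is a star, it has an edge from $u_L$ to an on vertex of $T'$.

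Put $r'=r(\omega')$. If $\sigma=0$, then $r'=r$. If $\sigma=1$, then $r'=r(\omega+w)$, and $\phi(r')>\delta\phi(r)$ because $w\in B$ is not heavy. When $r'\le r$, this gives $\psi(r')=\phi(r')/r'\ge\delta\psi(r)$. When $r'>r$, we have $\psi(r')>\psi(r)$. Together with (4), this shows in all cases that
$$\Pr[\omega]\,\psi(r)\ \le\ \rho^{L+\sigma}\delta^{-\sigma}\Pr[\omega']\,\psi(r'). \tag{8}$$

*Step 3: the map is injective on each type.* Given $(\omega',X',e)$ and $(L,\sigma)$, we identify the vertices that were turned on. This determines $\omega$ and $X$. If $e$ is a star with center $c$, then $c\in A$ exactly when $c\in X'$. So we know which of the three cases applies.

Suppose that $L\ge1$. Since the path is shortest, $u_L$ is the only vertex of $T$ in $X'$. According to the case, it is the unique neighbor of $e$ in $X'$, the center of $e$, or the unique leaf of $e$ in $X'$. Again because the path is shortest, a vertex $u_i$ with $i\ge2$ has no neighbors in $X'$ other than its neighbors on the path. So $u_{L-1},\dots,u_1$ are determined one after another.

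Suppose that $\sigma=1$. If $c\notin X'$, then $w=c$. If $c\in X'$, then $w$ is the unique leaf of $e$ outside $X'$ that is on in $\omega'$. Indeed, any other such leaf would be on in $\omega$ and outside $X$. It would then lie in $B$, and hence in $T'$, which was entirely off.

*Step 4: summation.* Take expectations in (7). In a triple of type $(0,0)$, the element $e$ lies outside $W$ and joins $X$ in $\omega$ itself. These triples contribute at most $\mathbb E\Pi_0$.

By (8) and Step 3, the triples of any other type $(L,\sigma)$ contribute at most $\rho^{L+\sigma}\delta^{-\sigma}\,\mathbb E\Pi$. Since $\delta\le1/e$,
$$\sum_{(L,\sigma)\ne(0,0)}\rho^{L+\sigma}\delta^{-\sigma}\ \le\ \frac{1+\rho/\delta}{1-\rho}-1=\frac{\delta(1+\delta)}{1-2\delta^2}\ \le\ 2\delta .$$
Using (6) and $\Pi\le\Lambda$, we conclude that
$$k\Phi\le\Big(\frac1{1-\delta}+2\delta\Big)\mathbb E\Lambda\le(1+4\delta)\,\mathbb E\Lambda.\qquad∎$$

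**Lemma 3.5.** *For $t\ge2$, we have $\Phi(t)\le\frac12n^2e^{6k-kt}$.*

*Proof.* By Lemmas 3.3 and 3.4,
$$\Phi'(t)\le\big(-k(1-4\delta)+\delta\big)\Phi(t)\le-k\big(1-5e^{-t/2}\big)\Phi(t).$$
Integrate from $2$ to $t$, using $\Phi(2)\le n^2/2$ and $\int_2^\infty5e^{-s/2}\,ds=10/e<4$. ∎

*Proof of Theorem 1.3.* The graph in the theorem is $H(\omega)$, which is independent of the states of the vertices. Suppose that it is not $(k-j)$-vertex-connected. Then some set of at most $k-j-1$ vertices separates two other vertices.

Conditioned on $H(\omega)$, this set is off and the two vertices are on with probability at least $q^{k-j-1}(1-q)^2\ge q^{k-j-1}/2$. In that event $\phi(r)\ge1$. Therefore
$$\Pr[H(\omega)\text{ is not }(k-j)\text{-vertex-connected}]\le2q^{-(k-j-1)}\Phi(t)\le n^2e^{6k-(j+1)t}.\qquad∎$$

### 3.4 Minimum $k$-Edge-connected Activation Network

**Definition 3.1.** A *hub* is a pair $(u,a)\in V\times D$, and its cost is $a$. A *link* of this hub is a triple $(u,a,v)$ with $b(u,a,v)<\infty$. The link costs $b(u,a,v)$ and provides the edge $uv$. A *$(C,\gamma)$-solution* is a set of hubs of total cost at most $C$, together with links of these hubs of total cost at most $\gamma C$, such that the simple graph of provided edges is $k$-edge-connected on $V$.

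Any set of hubs and links of those hubs can be activated for at most its total cost. The second part of the next lemma is the decomposition in [21, Lemma 3.11].

**Lemma 3.6.** *Every MEAN instance has an $(\mathrm{OPT},k)$-solution. An installation cost instance has a $(2\,\mathrm{OPT},0)$-solution over the domain consisting of $0$ and the finite ratios $\tau_{uv}/\alpha_{u,uv}$.*

*Proof.* Let $x^*$ be optimal. Its activated graph has a $k$-edge-connected spanning subgraph that is a union of $k$ forests [16]. Root their trees. Take all hubs $(u,x_u^*)$, and take the link $(u,x_u^*,v)$ whenever $v$ is a child of $u$. Each vertex $v$ is a child at most $k$ times, at cost at most $x_v^*$ each time.

For installation costs, take the hubs $(u,a_u)$, where $a_u$ is the largest value in the domain that is at most $2x_u^*$. An active edge with $\tau_{uv}>0$ has an end $u$ with $\alpha_{u,uv}x_u^*\ge\tau_{uv}/2$. Then $\alpha_{u,uv}a_u\ge\tau_{uv}$, so the link $(u,a_u,v)$ costs zero. Edges with $\tau_{uv}=0$ also have links of cost zero. ∎

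Suppose now that we are given $C>0$ and $\gamma\in\{0,k\}$ for which a $(C,\gamma)$-solution exists. The algorithm has two phases, described in the next two lemmas. Put $\kappa=\max(1,\lfloor k/2\rfloor)$, so that $k\le3\kappa$.

**Lemma 3.7.** *We can activate a $\kappa$-edge-connected spanning graph $F$ at cost $O(\gamma+\log n)\,C$.*

*Proof.* Consider the matroid on the pairs of $V$ whose independent sets are the unions of $\kappa$ forests. Every $k$-edge-connected graph contains $\kappa$ edge-disjoint spanning trees [18, 23]. So the matroid has rank $R=\kappa(n-1)$, and the graph of a $(C,\gamma)$-solution contains a base. Every base is $\kappa$-edge-connected.

Put $P=(\gamma+2)C$. For a set $S$ of hubs, the *price* of a pair is the least cost of a link of $S$ providing it, capped at $P$. The price is $P$ if there is no such link. Let $g(S)$ be the minimum price of a base, which can be computed in polynomial time. The matroid greedy algorithm shows that
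$$g(S)=\int_0^P\Big(R-\operatorname{rank}\{e:\text{the price of }e\text{ is at most }\theta\}\Big)\,d\theta .$$
For $\theta<P$, the set in braces is a union of fixed edge sets, one for each hub of $S$. Its rank is therefore a monotone submodular function of $S$. So $g$ is nonincreasing and supermodular. Also $g\le RP$, and the hub set $S^*$ of a $(C,\gamma)$-solution has $g(S^*)\le\gamma C$.

Start with $S$ equal to the set of all hubs of cost zero. While $\Delta=g(S)-\gamma C$ exceeds $C$, add the hub of cost at most $C$ that decreases $g$ the most per unit cost.

By supermodularity, the individual decreases due to the hubs of $S^*\setminus S$ sum to at least $\Delta$. So a step of cost $a$ multiplies $\Delta$ by at most $1-a/C\le e^{-a/C}$. The steps before the last cost at most $C\ln(RP/C)=O(C\log n)$ in total, and the last costs at most $C$.

At the end, some base $F$ has price at most $(\gamma+1)C<P$. All its edges are therefore provided by links of $S$, at total cost at most $(\gamma+1)C$. ∎

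**Lemma 3.8.** *We can augment $F$ to a $k$-edge-connected activated graph at cost $O(\gamma+\log n)\,C$.*

*Proof.* Use variables $0\le y_{u,a,v}\le z_{u,a}\le1$ for the links and hubs, subject to
$$\sum a\,z_{u,a}\le C,\qquad\sum b(u,a,v)\,y_{u,a,v}\le\gamma C. \tag{9}$$
For $\emptyset\ne U\subsetneq V$, let $\partial U$ be the set of pairs with exactly one end in $U$. For every set $K\supseteq F$ of pairs and every $U$ with $d=k-|K\cap\partial U|>0$, add the constraint
$$\sum_{(u,a)}\min\Big(d\,z_{u,a},\ \sum_{v:\,uv\in\partial U\setminus K}y_{u,a,v}\Big)\ \ge\ d. \tag{10}$$
A $(C,\gamma)$-solution provides at least $d$ edges of $\partial U\setminus K$. Its indicator vector therefore satisfies all the constraints.

*Finding a fractional point.* Let $y(e)$ be the sum of $y$ over the links providing $e$. We need (10) only for
$$K=F\cup\{e:y(e)\ge1/4\}.$$
A cut with $d>0$ has fewer than $k\le3\kappa$ edges of $F$, so it is within a factor of three of the minimum cut of $F$. There are $O(n^6)$ such cuts [11], and they can be listed in polynomial time [17].

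Run the ellipsoid method on the full system. At each query point, check the variable bounds, (9), and (10) for the set $K$ defined by that point. Either we find a violated linear inequality, or we stop. Since the full system is feasible, we stop in polynomial time at a point that passes the checks. Fix this point and its set $K$.

*Sampling hubs.* Let $\beta$ be a sufficiently large constant times $\ln n$. Select each hub independently with probability $\pi_{u,a}=\min(1,\beta z_{u,a})$. Give each link of a selected hub the weight $8y_{u,a,v}/\pi_{u,a}$, and give all other links weight zero. Let $\xi(e)$ be the total weight of the links providing $e$.

Then $\mathbb E\xi(e)=8y(e)$. A hub with $\pi_{u,a}=1$ contributes a constant to $\xi(e)$, and any other hub contributes at most $8/\beta$. We use (2) to bound the failure probability of each of the following events.

(a) If $y(e)\ge1/4$, then $\xi(e)\ge1$. This fails with probability at most $e^{-\beta/32}$.

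(b) If $y(e)<1/4$, then $\xi(e)\le4$. This fails with probability at most $e^{-\beta/12}$.

(c) If $d=k-|K\cap\partial U|>0$, then $\xi(\partial U\setminus K)\ge4d$. To see this, multiply the term of each selected hub in (10) by $8/\pi_{u,a}$ and sum over the selected hubs. The sum is at most $\xi(\partial U\setminus K)$ and has mean at least $8d$. Its nonconstant summands are at most $8d/\beta$. So the failure probability is at most $e^{-\beta/8}$.

There are $O(n^6)$ events, so all of them hold with probability at least $7/8$.

By (9), the selected hubs have expected cost at most $\beta C$, and the links have expected weighted cost at most $8\gamma C$. We repeat the sampling until (a)–(c) hold and these two costs are at most $4\beta C$ and $32\gamma C$. Each attempt succeeds with probability at least $3/8$.

*Choosing links.* Put $\bar\xi(e)=1$ for $e\in F$, and $\bar\xi(e)=\min(1,\xi(e))$ otherwise. By (a), $\bar\xi=1$ on $K$. By (b), $\bar\xi\ge\xi/4$ outside $K$. With (c), this gives $\bar\xi(\partial U)\ge k$ for every cut.

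Give the edges of $F$ cost zero. Give every other edge in the support of $\bar\xi$ the cost of its cheapest link at a selected hub. Then $\bar\xi$ costs at most $32\gamma C$.

Jain's algorithm [10] finds a $k$-edge-connected spanning subgraph whose cost is at most twice that of any vector with entries in $[0,1]$ and all cut values at least $k$. We apply it to the support of $\bar\xi$, and we buy the corresponding links together with the selected hubs. The total cost is at most $4\beta C+64\gamma C$. ∎

*Proof of Theorem 1.2.* If the all-zero solution is feasible, output it. Otherwise take $\gamma=k$ for a general instance. For an installation cost instance, take $\gamma=0$ and the domain of Lemma 3.6.

Start with $C$ equal to the least positive value in the domain. Double $C$ whenever the greedy algorithm of Lemma 3.7 fails to finish within its cost bound, or the ellipsoid method in Lemma 3.8 reports infeasibility. Neither can happen once a $(C,\gamma)$-solution exists, so we stop with $C\le4\,\mathrm{OPT}$ by Lemma 3.6.

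The remaining steps use only the base and the fractional point that were found. They produce a $k$-edge-connected activated graph at cost $O(\gamma+\log n)\,\mathrm{OPT}$. ∎

## 4 Future Work

Our algorithms are randomized. The potential $\Phi$ is a natural candidate for derandomizing Theorem 1.1, but we do not know how to evaluate it efficiently. The proof of Theorem 1.3 also relies on the merging of components in an undirected graph, and on the requirement being global. It would be interesting to know whether a small loss in connectivity gives similar savings in directed networks, or when only a set of terminals must be connected.

## References

[1] Constant-factor approximations for minimum-cost $k$-connected spanning subgraphs. arXiv:2612.09940, 2026.

[2] Preserving node connectivity: edge sampling, orientations and a question of Lovász. arXiv:2612.34646, 2026.

[3] R. Carr, L. Fleischer, V. Leung, and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *SODA*, 2000.

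[4] R. Cen, J. Li, and D. Panigrahi. Hypergraph unreliability in quasi-polynomial time. In *STOC*, 2024. arXiv:2403.18781.

[5] K. Censor-Hillel, M. Ghaffari, G. Giakkoupis, B. Haeupler, and F. Kuhn. Tight bounds on vertex connectivity under sampling. *ACM Trans. Algorithms*, 13(2), 2017.

[6] K. Censor-Hillel, M. Ghaffari, and F. Kuhn. A new perspective on vertex connectivity. In *SODA*, 2014.

[7] D. Chakrabarty, C. Chekuri, S. Khanna, and N. Korula. Approximability of capacitated network design. *Algorithmica*, 72(2), 2015.

[8] T. Fukunaga. Spider covers for prize-collecting network activation problem. *ACM Trans. Algorithms*, 13(4), 2017.

[9] M. Hajiaghayi, G. Kortsarz, V. Mirrokni, and Z. Nutov. Power optimization for connectivity problems. *Math. Program.*, 110(1):195–208, 2007.

[10] K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21(1):39–60, 2001.

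[11] D. Karger and C. Stein. A new approach to the minimum cut problem. *J. ACM*, 43(4), 1996. See also [12].

[12] D. Karger. Minimum cuts in near-linear time. *J. ACM*, 47(1), 2000.

[13] Y. Long, S. Mahabadi, and J. Tarnawski. Online vertex connectivity augmentation. arXiv:2611.15669, 2026.

[14] M. Lomonosov and V. Polesskii. Lower bound of network reliability. *Problems of Information Transmission*, 8, 1972.

[15] W. Mader. Ecken vom Grad $n$ in minimalen $n$-fach zusammenhängenden Graphen. *Archiv der Mathematik*, 23:219–224, 1972.

[16] H. Nagamochi and T. Ibaraki. A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph. *Algorithmica*, 7, 1992.

[17] H. Nagamochi, K. Nishimura, and T. Ibaraki. Computing all small cuts in an undirected network. *SIAM J. Discrete Math.*, 10(3), 1997.

[18] C. St. J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. *J. London Math. Soc.*, 36, 1961.

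[19] Z. Nutov. Survivable network activation problems. *Theor. Comput. Sci.*, 514, 2013.

[20] Z. Nutov. A logarithmic approximation algorithm for the activation edge multicover problem. arXiv:2308.02901, 2023.

[21] D. Panigrahi. Survivable network design problems in wireless networks. In *SODA*, pages 1014–1027, 2011.

[22] R. Raz and S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In *STOC*, 1997.

[23] W. T. Tutte. On the problem of decomposing a graph into $n$ connected factors. *J. London Math. Soc.*, 36, 1961.

[24] L. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2(4), 1982.
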